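# Global linear-response bounds for multicopter attitude recovery with unsaturated torque

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the linear model used to tune a multicopter attitude controller can also bound its recovery from arbitrary attitudes and angular velocities. As in Mueller (2018), the inertia is known and any angular acceleration can be commanded. Mueller proved asymptotic stability of his tilt-prioritizing law away from half turns, with a yaw gain no larger than the tilt gain. We prove that the unchanged law, with exact measurements, is globally exponentially stable and input-to-state stable for all positive attitude gains and symmetric positive definite damping. Its worst-case transient is determined at every time, up to a gain-dependent factor. A hysteretic variant satisfies a corresponding estimate under small continuous measurement errors. For a decoupled law with exact measurements, the factor for the tilt is one: if the tilt loop is at least critically damped, the undisturbed tilt angle never exceeds its linear response, for any initial state and yaw motion. This damping condition is necessary, and a sharp envelope holds when it fails.

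## I. Introduction

Multicopter attitude gains are usually chosen by treating each axis as a mass-spring-damper. After a collision or a throw, however, the vehicle may tumble repeatedly, far outside the range in which this model was derived. Some controllers then recover much more slowly than their tuning suggests, and no continuous time-invariant state feedback is globally asymptotically stabilizing [2].

Mueller [1], following the approach of Brescianini and coauthors (see [3]), proposed a discontinuous law that prioritizes the thrust direction. His main result is asymptotic stability for gains $0<k_y\le k_r$, with errors of $180^\circ$ excluded. It gives no convergence rate, and the faster recovery of the tilt is supported by simulations and experiments.

Global results are known for other laws. Hysteresis gives robust global asymptotic stability [4], and hybrid designs give global exponential stability on SO(3) [5], [6] and on spheres [7]. For feedback based on the rotation vector, Yu and Ding [8] prove global exponential stability by modelling half turns as jumps, and Johnson and Beard [9] study global attractivity without a hybrid model. Lopez and Slotine [10] obtain global exponential convergence with a discontinuous sliding variable. Designs separating tilt from yaw have almost global guarantees [11]–[13]. Exactly linear error dynamics can be imposed by inversion [14], which is singular at half turns. To our knowledge, none of these works bounds the error by the linear response itself from every state, or identifies the global worst-case transient of a tilt-prioritizing law.

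This paper supplies both kinds of bound for the unsaturated model of [1].

1. For Mueller's law, with any positive attitude gains and symmetric positive definite damping, we give matching upper and lower bounds on the global transient (Theorem 2). For diagonal damping, it is that of the linearization up to a constant factor.
2. A hysteretic variant retains the upper bound when small continuous measurement errors are counted as disturbances (Theorem 3). All other results assume exact measurements.
3. With at least critical damping, the linear response is itself a global pointwise bound. This holds for the total angle under rotation vector control with scalar gains (Theorem 1), and for the tilt angle under a decoupled law (Theorem 4).

Several ingredients are borrowed. Geodesic PD control is due to Bullo, Murray and Sarti [15], [16]. The decoupled law combines the error vector of Spitzer and Michael [17] with a spin compensation of the kind used in [11], and the hysteresis follows [4]. Lemma 1 is a form of the classical Hessian comparison for nonnegative curvature, proved by the truncation familiar from Kato's inequality. Hessian comparison was applied to damped flows on convex domains in [18]. The predicted error used in Theorem 1 is the zero-effort miss of guidance theory.

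Section II sets up the model, and Section III analyzes the controllers. Section IV compares them and shows which bounds cannot be strengthened. Section V concludes.

## II. Problem formulation

### A. Dynamics

Let $R\in\mathrm{SO}(3)$ be the attitude error, $\omega$ its angular velocity, and $S(a)b=a\times b$. After the gyroscopic and feedforward terms are compensated as in [1],

$$\dot R=RS(\omega),\qquad \dot\omega=\alpha+w. \tag{1}$$

Here $\alpha$ is the input and $w$ is a measurable, locally bounded disturbance. The thrust axis is $e_3$. A subscript $\perp$ denotes projection orthogonal to $e_3$, and $v=\omega_\perp$.

Define the rotation vector $r=\rho n$, the tilt vector $p=\theta m$ and the yaw angle $\psi$ by

$$R=\exp S(r)=\exp S(\psi e_3)\exp S(p), \tag{2}$$

where $|n|=|m|=1$, $m\perp e_3$, and $\rho,\theta,|\psi|\in[0,\pi]$. The angles $\rho$ and $\theta$ are $\rho_e$ and $\rho_r$ in [1]. The triple $(r,p,\psi)$ is unique and smooth for $\rho<\pi$. At $\rho=\pi$, we allow any limit of its values on $\{\rho<\pi\}$.

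Multiplying the quaternions in (2) gives

$$\begin{aligned}
\cos\tfrac\rho2&=\cos\tfrac\theta2\cos\tfrac\psi2,\\
\sin\tfrac\rho2\,n&=\sin\tfrac\theta2\left(\cos\tfrac\psi2\,m+\sin\tfrac\psi2\,e_3\times m\right)+\cos\tfrac\theta2\sin\tfrac\psi2\,e_3.
\end{aligned} \tag{3}$$

It follows that, for an absolute constant $C$,

$$\theta\le\rho,\quad 0\le r\cdot p\le\rho^2,\quad |r_\perp|\le\tfrac\pi2\theta,\quad |r-p-\psi e_3|\le C\rho\theta. \tag{4}$$

To check the last two bounds, let $\beta(s)=s/(2\sin(s/2))$. On $[-\pi,\pi]$ this function is even and Lipschitz, with values in $[1,\pi/2]$. By (3), $r_\perp$ is $p$ turned through $\psi/2$ and scaled by $\beta(\rho)/\beta(\theta)$, while $r_3=\psi\cos(\theta/2)\beta(\rho)/\beta(\psi)$. Now use $|\psi|\le\rho\le|\psi|+\theta$.

### B. Control problem

A *solution* is a locally absolutely continuous curve satisfying the closed-loop equations almost everywhere, with any measurable choice of the allowed values at half turns. We do not assume uniqueness, and our upper bounds apply to every solution. The total and tilt errors are

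$$X=(\rho^2+|\omega|^2)^{1/2},\qquad X_r=(\theta^2+|v|^2)^{1/2}.$$

Throughout, $k_r,k_y>0$, $K_R=\operatorname{diag}(k_r,k_r,k_y)$, and the damping matrix $K$ is symmetric positive definite. Put $k=\min(k_r,k_y)$ and $d=\lambda_{\min}(K)$. The controllers below have the linearization $A$, and their transients will be compared with $G$:

$$A=\begin{bmatrix}0&I\\-K_R&-K\end{bmatrix},\qquad G(t)=\max\{\|e^{At}\|,e^{-dt}\}. \tag{5}$$

The matrix $A$ is Hurwitz. By its Jordan form, $G(t)$ lies between positive multiples of $(1+t)^je^{-\lambda t}$, for some integer $j\ge0$ and some $0<\lambda\le d$. If $K$ is diagonal, a $2\times2$ block of $e^{At}$ has determinant $e^{-dt}$, so $G(t)=\|e^{At}\|$.

Constants $C$ may change between occurrences and may depend on the controller parameters. They never depend on time, the initial state or the disturbance.

### C. Motion through a half turn

The total attitude and the tilt can be treated together by writing

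$$(\xi,\eta,u)=(r,\ \omega,\ \dot\omega)\quad\text{or}\quad(p,\ v,\ \dot v+\omega_3e_3\times v). \tag{6}$$

In both cases $\frac{\mathrm d}{\mathrm dt}|\eta|^2=2\eta\cdot u$. The linear model would also have $\dot\xi=\eta$. The next lemma shows that the departures from this identity have a favorable sign, including at half turns.

**Lemma 1.** *For either triple, $\frac{\mathrm d}{\mathrm dt}|\xi|^2=2\xi\cdot\eta$ almost everywhere. Let*

$$Q=c_1(t)|\xi|^2+c_2(t)\,\xi\cdot\eta+c_3(t)|\eta|^2,$$

*where the coefficients are $C^1$ and $c_2\ge0$. Let $Q'$ be the formal time derivative obtained by replacing $\dot\xi$ with $\eta$ and $\dot\eta$ with $u$. Then, for every $s$ and almost every $t>s$,*

$$Q(t)\le Q(s)+\int_s^tQ'.$$

*Proof.* Put $\vartheta=|\xi|$, $f=\vartheta^2/2$ and $H=|\eta|^2+\xi\cdot u$. Take $(\kappa,a)=(1/2,n)$ for the first triple and $(1,m)$ for the second. Then $y=\cos\kappa\vartheta$ satisfies

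$$\dot y=-\kappa\sin(\kappa\vartheta)\,a\cdot\eta,\qquad
\ddot y=-\kappa^2|\eta|^2y-\kappa\sin(\kappa\vartheta)\,a\cdot u. \tag{7}$$

In the first case, $y$ is differentiated as the scalar part of a continuous quaternion $q$, and (7) follows from $\dot q=\frac12q\otimes(0,\omega)$. In the second, put $\Gamma=R^Te_3$. Then (7) follows from $\dot\Gamma=\Gamma\times\omega$, $y=\Gamma_3$, $\sin\theta\,m=\Gamma\times e_3$ and

$$\tfrac{\mathrm d}{\mathrm dt}(\sin\theta\,m)=\cos\theta\,v-\omega_3\Gamma_\perp. \tag{8}$$

Outside $Z=\{t:\vartheta(t)=\pi\}$, we obtain $\dot f=\xi\cdot\eta$ and

$$\ddot f=H-(1-\kappa\vartheta\cot\kappa\vartheta)\left(|\eta|^2-(a\cdot\eta)^2\right)\le H, \tag{9}$$

because $z\cot z\le1$ on $[0,\pi)$.

The derivative of an absolutely continuous function vanishes almost everywhere on each level set. Hence $\dot f=\dot y=\ddot y=0$ almost everywhere on $Z$. For the first triple, (7) then gives $n\cdot\omega=n\cdot\dot\omega=0$. For the second it gives $v=0$, and hence $u=0$, almost everywhere on $Z$. Thus $\dot f=\xi\cdot\eta$ and $H\ge0$ almost everywhere on $Z$.

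Choose smooth concave nondecreasing functions $F_i$ that equal the identity below $\pi^2/2-2/i$ and are constant above $\pi^2/2-1/i$. By (9),

$$\tfrac{\mathrm d^2}{\mathrm dt^2}F_i(f)\le F_i'(f)H.$$

Letting $i\to\infty$ gives $\ddot f\le H\mathbf 1_{Z^c}\le H$ in the sense of distributions. So $f$ is a concave function plus a second antiderivative of $H$.

Its right derivative at $s$ is at most $\xi(s)\cdot\eta(s)$. Equality holds outside $Z$, while on $Z$ the right derivative is $-\pi|n\cdot\omega|$ or $-\pi|v|$, respectively. Multiplying $\ddot f\le H$ by $c_2$ and integrating by parts handles the middle term of $Q$. The other terms are absolutely continuous. ∎

We also use a standard implication for nonnegative $Q$ and $b$, with both inequalities holding almost everywhere:

$$Q(t)\le Q_0+2\int_s^tb\sqrt Q\quad\Longrightarrow\quad\sqrt{Q(t)}\le\sqrt{Q_0}+\int_s^tb. \tag{10}$$

It follows by adding a small positive constant to the first right-hand side and differentiating its square root.

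## III. Controllers

We consider four laws. The first two appear in [1], and the other two modify Mueller's law while keeping its linearization.

### A. Rotation vector control

With scalar gains, the law is $\alpha=-d\omega-kr$. The first triple in (6) then satisfies $u=-d\eta-k\xi+w$. We state the result for both triples, since the second is needed in Section III-D.

Let $\phi_1,\phi_2$ solve $\ddot\phi+d\dot\phi+k\phi=0$ with initial data $(1,0)$ and $(0,1)$. The linear response from $\xi_0=\xi(0)$ and $\eta_0=\eta(0)$ is

$$\xi_{\rm lin}(t)=\phi_1(t)\xi_0+\phi_2(t)\eta_0.$$

**Theorem 1.** *Let $k,d>0$, and suppose that either triple in (6) satisfies $u=-d\eta-k\xi+\tilde w$. The following hold from every initial state.*

*(a) If $d^2\ge4k$, then for all $t\ge0$,*

$$|\xi(t)|\le|\xi_{\rm lin}(t)|+\int_0^t\phi_2(t-s)|\tilde w(s)|\,\mathrm ds. \tag{11}$$

*(b) If $\Omega^2=k-d^2/4>0$, with $\Omega>0$, then for all $t\ge0$,*

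$$|\xi(t)|\le e^{-dt/2}\left(|\xi_0|^2+\frac{|\eta_0+\frac d2\xi_0|^2}{\Omega^2}\right)^{1/2}+\frac1\Omega\int_0^te^{-d(t-s)/2}|\tilde w(s)|\,\mathrm ds. \tag{12}$$

*(c) If $\tilde w=0$, then for any positive damping,*

$$\int_0^\infty|\xi|^2\le\int_0^\infty|\xi_{\rm lin}|^2=\frac{|\eta_0+d\xi_0|^2+k|\xi_0|^2}{2kd}. \tag{13}$$

*Proof.* (a) We have $\dot\phi_1=-k\phi_2$ and $\dot\phi_2=\phi_1-d\phi_2$. Since the poles are real, $\phi_2$ is a convolution of two real exponentials and is nonnegative. Hence $\phi_1$ decreases to zero and is also nonnegative.

Fix $T$, and consider the error that the linear model predicts for time $T$:

$$z(t)=\phi_1(T-t)\xi(t)+\phi_2(T-t)\eta(t).$$

Lemma 1 applies to $Q=|z|^2$ on $[0,T]$, and the identities above give $Q'=2\phi_2(T-t)\,z\cdot\tilde w$. Apply (10), noting that $z(0)=\xi_{\rm lin}(T)$ and $|z(t)|\to|\xi(T)|$ as $t\to T$.

(b) Take $Q=e^{dt}\left(|\eta+\frac d2\xi|^2+\Omega^2|\xi|^2\right)$. Then

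$$Q'=2e^{dt}(\eta+\tfrac d2\xi)\cdot\tilde w\le2e^{dt/2}|\tilde w|\sqrt Q.$$

Lemma 1, (10) and continuity of $|\xi|$ give (12).

(c) The nonnegative function $Q=(|\eta+d\xi|^2+k|\xi|^2)/(2kd)$ has $Q'=-|\xi|^2$. Lemma 1 gives the inequality, and the same calculation in the linear model gives the equality. ∎

These bounds are sharp. Rotations about a fixed axis perpendicular to $e_3$ are exactly linear while the angle stays below $\pi$. Starting from rest, they attain (11) when the disturbance is aligned with the initial error. Without disturbance they attain (13), and they touch the envelope (12) every half period.

### B. Proportional tilt-prioritized control

Mueller's law is

$$\alpha=-K\omega-g,\qquad g=k_yr+(k_r-k_y)p. \tag{14}$$

**Theorem 2.** *Let $k_r,k_y>0$, in either order, and let $K$ be symmetric positive definite. There is a constant $C$ such that every solution of (1), (14) satisfies*

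$$X(t)\le C\left(G(t)X(0)+\int_0^tG(t-s)|w(s)|\,\mathrm ds\right). \tag{15}$$

*For piecewise continuous $w$, a solution exists on $[0,\infty)$ from every initial state. For $w=0$ and every $t\ge0$,*

$$G(t)\le\sup\frac{X(t)}{X(0)}\le C\,G(t),$$

*where the supremum is over solutions with $X(0)>0$.*

We first prove exponential stability at some rate, then improve the rate, and finally establish existence and the lower bound.

*A first exponential estimate.* Let $U=\frac12k_y\rho^2+\frac12(k_r-k_y)\theta^2$ be the potential of [1]. By Lemma 1 and (4),

$$\dot U=g\cdot\omega,\qquad\tfrac k2\rho^2\le U\le C\rho^2,\qquad r\cdot g\ge k\rho^2. \tag{16}$$

Put $V=\frac12|\omega|^2+U+\varepsilon\,r\cdot\omega$, where $0<\varepsilon\le dk/(2k+\|K\|^2)$. Since $\varepsilon^2\le k/8$, $V$ lies between positive multiples of $X^2$. Differentiating the cross term formally gives

$$\begin{aligned}
V'&\le-(d-\varepsilon)|\omega|^2+\varepsilon\|K\|\rho|\omega|-\varepsilon k\rho^2+(\omega+\varepsilon r)\cdot w\\
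&\le-\tfrac d2|\omega|^2-\tfrac{\varepsilon k}2\rho^2+CX|w|.
\end{aligned} \tag{17}$$

Thus $V'\le-2\gamma V+C\sqrt V|w|$ for some $\gamma>0$. Apply Lemma 1 to the cross term of $e^{2\gamma t}V$, and then use (10) and continuity of $X$. With $W=|w|$, we obtain for all $s\le t$

$$X(t)\le C\left(e^{-\gamma(t-s)}X(s)+\int_s^te^{-\gamma(t-\tau)}W(\tau)\,\mathrm d\tau\right). \tag{18}$$

*The exact rate.* The next lemma will also serve for the remaining controllers.

**Lemma 2.** *Consider a family of motions, each with a locally integrable function $W\ge0$. Suppose that the following hold with common constants.*

- *(H1) $\omega\cdot\dot\omega\le-d|\omega|^2+(B+W)|\omega|$.*
- *(H2) $|\dot\omega+K\omega+K_Rr|\le BX^2+W$.*
- *(H3) For each $M$, there are $C,\gamma>0$ such that (18) holds on every interval on which $|\omega|\le M$.*

*Then (15) holds with $W$ in place of $|w|$.*

*Proof.* Define

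$$h(t)=e^{-dt}X(0)+\int_0^te^{-d(t-s)}W(s)\,\mathrm ds,\qquad M=\pi+B/d+1.$$

By (H1), $X\le M-1+h$. Fix $T$. If $h(T)\ge1$, then $X(T)\le Mh(T)$, which proves the claim because $e^{-dt}\le G(t)$.

Otherwise, let $t_0\ge0$ be the smallest time such that $h\le1$ on $[t_0,T]$. Either $t_0=0$ or $h(t_0)=1$, so $X(t_0)\le Mh(t_0)$. On $[t_0,T]$ we have $X\le M$, and the integral of $W$ over any subinterval of length at most one is at most $e^d$.

On this interval define

$$\mu=X(t_0)\delta_{t_0}+W(s)\,\mathrm ds,\qquad E_\gamma(t)=\int_{[t_0,t]}e^{-\gamma(t-s)}\,\mathrm d\mu(s),$$

where $\delta_{t_0}$ is a unit point mass. For each fixed $\gamma>0$, $E_\gamma$ is uniformly bounded. The Cauchy–Schwarz inequality therefore gives

$$E_\gamma^2\le E_{\gamma/2}E_{3\gamma/2}\le CE_{3\gamma/2}.$$

The vector $x=(\sin\rho\,n,\omega)$ is a smooth function of the state, even at half turns, and $|x|\le X\le|x|+CX^2$. Moreover,

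$$\tfrac{\mathrm d}{\mathrm dt}(\sin\rho\,n)=\tfrac12\left(\operatorname{tr}(R)I-R^T\right)\omega=\omega+O(\rho|\omega|).$$

With (H2), this gives $|\dot x-Ax|\le CX^2+W$. Variation of constants yields

$$X(t)\le(G*\mu)(t)+C\int_{t_0}^tG(t-s)X(s)^2\,\mathrm ds+CX(t)^2.$$

Suppose that $X\le CE_\gamma$, and substitute $X^2\le CE_{3\gamma/2}$. If $3\gamma/2<\lambda$, the result is $X\le CE_{3\gamma/2}$. If $3\gamma/2>\lambda$, it is $X\le C\,G*\mu$.

Start with the rate in (H3), reduced if necessary so that no $(3/2)^i\gamma$ equals $\lambda$. Finitely many substitutions give $X\le C\,G*\mu$. The claim follows from $X(t_0)\le Mh(t_0)$ and

$$G(T-t_0)e^{-d(t_0-s)}\le CG(T-s)\qquad(0\le s\le t_0),$$

which holds because $\lambda\le d$. ∎

For (14), boundedness of $g$ gives (H1). The identity $g-K_Rr=(k_r-k_y)(p-r_\perp)$ and (4) give (H2), and (18) gives (H3). This proves (15).

*Existence.* By (H1), a solution on a bounded time interval has a limit at its endpoint. It therefore suffices to construct a local solution from every state. The law is smooth for $\rho<\pi$, so suppose that $\rho=\pi$ at time zero, and take $w$ right-continuous.

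Write $\dot\omega=F-g$, with $F=-K\omega+w$. Of the two opposite rotation axes, choose $n_0$ so that either

- $n_0\cdot\omega(0)<0$, or
- $n_0\cdot\omega(0)=0$ and $n_0\cdot F(0)\le0$.

Start solutions from $\exp S((\pi-1/i)n_0)$ with angular velocity $\omega(0)$. For large $i$, their quaternions and velocities stay close to $(0,n_0)$ and $\omega(0)$ on a short interval $[0,\tau]$ independent of $i$, as long as $y=\cos(\rho/2)$ is positive.

In the first case, (7) bounds $\dot y$ below by a positive constant. In the second, $\dot y(0)=0$, and (7) bounds $\ddot y$ below by a positive constant because $n\cdot g\ge k\rho$. In both cases $y$ stays positive, and $y(t)\ge ct^2$ on $[0,\tau]$ with $c>0$ independent of $i$.

By the Arzelà–Ascoli theorem, a subsequence converges uniformly. Its limit has $\rho<\pi$ on $(0,\tau]$ and is a solution by dominated convergence.

*The lower bound.* Let $w=0$ and fix $t$. Initial states tending to the equilibrium show that the supremum is at least $\|e^{At}\|$. Also, $|\omega(t)-e^{-Kt}\omega(0)|\le\sup|g|/d$. Letting $\omega(0)$ tend to infinity along an eigenvector of $K$ with eigenvalue $d$ shows that the supremum is at least $e^{-dt}$. This completes the proof of Theorem 2. ∎

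### C. Tilt-prioritized control with hysteresis

Arbitrarily small measurement errors can hold a memoryless discontinuous controller near its switching set [4]. We remove this weakness from (14) by changing it only near half turns.

Fix $0<\delta\le1$. Choose a smooth function $\sigma:[0,\infty)\to[0,\pi)$ with $0\le\sigma'\le1$ and $\sigma(s)=s$ for $s\le\pi-\delta$. For $|\ell|<2\pi$, let $\theta_\delta(\ell)$ be the tilt angle of the rotation through $\sigma(|\ell|)$ about $\ell$, and put

$$U_\delta(\ell)=\tfrac12k_y|\ell|^2+\tfrac12(k_r-k_y)\theta_\delta(\ell)^2.$$

This function is smooth and even. The exponential map is a local diffeomorphism on this ball, so there is a smooth vector field $g_\delta$ with $\dot U_\delta=g_\delta(\ell)\cdot\omega$ along curves $R=\exp S(\ell)$. It equals $g$ for $|\ell|\le\pi-\delta$.

The controller measures $\hat R=R\exp S(\nu_1)$ and $\hat\omega=\omega+\nu_2$. It continuously follows a rotation vector $\hat\ell$ of $\hat R$, initially of length at most $\pi$. Whenever $|\hat\ell|$ reaches $\pi+\delta$, it resets $\hat\ell$ to $\hat\ell-2\pi\hat\ell/|\hat\ell|$. The input is

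$$\alpha=-K\hat\omega-g_\delta(\hat\ell).$$

**Theorem 3.** *Take any gains allowed in Theorem 2, and let $\nu=(\nu_1,\nu_2)$ be continuous with $|\nu_1|\le\delta/2$. From every initial state, solutions exist on $[0,\infty)$ and resets do not accumulate. They satisfy (15) with $|w|+|\nu|$ in place of $|w|$, and with $C$ depending also on $\delta$ and $\sigma$.*

*Proof.* Let $\ell$ be the rotation vector of the quaternion of $R$ nearest to the quaternion represented by $\hat\ell$. The triangle inequality on the unit quaternions gives $\big||\ell|-|\hat\ell|\big|\le\delta/2$. Hence $|\ell|\le\pi+3/2$, $\rho\le|\ell|\le3\rho$, and $|\ell-\hat\ell|\le C|\nu_1|$. Consequently,

$$\dot\omega=-K\omega-g_\delta(\ell)+\tilde w,\qquad W:=|\tilde w|\le|w|+C|\nu|.$$

The field $g_\delta$ is bounded on the relevant ball, and $g_\delta(\ell)=g$ when $\rho\le1$. This gives (H1) and (H2).

Between resets, the equations are smooth in the quaternion and the velocity. A reset takes $|\ell|$ from at least $\pi+\delta/2$ to at most $\pi-\delta/2$. Since $\omega$ is locally bounded, resets cannot accumulate, and solutions are global.

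Along a ray in $\ell$, the derivative of $\theta_\delta$ with respect to $|\ell|$ is $\sigma'\,n\cdot m\in[0,1]$, unless $\theta_\delta$ vanishes identically on that ray. Therefore

$$k|\ell|^2\le\ell\cdot g_\delta(\ell)=\ell\cdot\nabla U_\delta(\ell)\le C|\ell|^2.$$

Formula (9), with $\kappa=1/2$, remains valid for angles below $2\pi$. Between resets, the calculation (17) thus applies to $V=\frac12|\omega|^2+U_\delta(\ell)+\varepsilon\,\ell\cdot\omega$.

At a reset, evenness and the radial bound show that $U_\delta$ decreases by at least

$$\tfrac k2\left(|\ell|^2-(2\pi-|\ell|)^2\right)\ge\pi k\delta.$$

If $|\omega|\le M$, the cross term increases by at most $2\pi\varepsilon M$. Requiring also $\varepsilon\le k\delta/(2M)$ makes $V$ nonincreasing at resets. This proves (H3), and Lemma 2 applies. ∎

### D. Decoupled tilt-prioritized control

We return to exact measurements and seek the factor-one bounds of Theorem 1 with different tilt and yaw gains. For $K=\operatorname{diag}(d_r,d_r,d_y)$, take

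$$\alpha=-K\omega-k_rp-k_y\psi e_3-\omega_3\,e_3\times v. \tag{19}$$

The last term compensates for the rotation of the body frame about the thrust axis.

**Theorem 4.** *Let $k_r,k_y,d_r,d_y>0$. For every solution of (1), (19), on its interval of existence:*

*(i) The tilt obeys Theorem 1 with $(\xi,\eta,\tilde w)=(p,v,w_\perp)$ and gains $k_r,d_r$. In particular, if $d_r^2\ge4k_r$ and $w_\perp=0$, then*

$$\theta(t)\le|\phi_1(t)p(0)+\phi_2(t)v(0)|.$$

*These bounds remain valid if the yaw acceleration is replaced by any locally bounded measurable signal.*

*(ii) The full state satisfies (15), with $G(t)=\|e^{At}\|$.*

*For $w=0$, a solution exists on $[0,\infty)$ from every initial state.*

*Proof.* The components perpendicular to $e_3$ satisfy

$$\dot v+\omega_3e_3\times v=-d_rv-k_rp+w_\perp,$$

whatever the yaw acceleration. Theorem 1 gives (i).

The last term of (19) is perpendicular to $\omega$, so (H1) holds with $W=|w|$. The difference between (19) and (14) is

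$$\Delta=k_y(r-p-\psi e_3)-\omega_3e_3\times v,\qquad|\Delta|\le CXX_r,$$

by (4). This gives (H2).

The calculation (17), applied to $\frac12|v|^2+\frac12k_r\theta^2+\varepsilon\,p\cdot v$ with the second triple in Lemma 1, proves (18) for $X_r$. The motion also solves (1), (14) with disturbance $w+\Delta$. On intervals where $|\omega|\le M$, we have $|\Delta|\le C(\pi+M)X_r$. Inserting the estimate for $X_r$ into (18), and reducing $\gamma$, proves (H3). Lemma 2 gives (ii).

For existence with $w=0$, only half turns need attention. If $\rho=\pi$ and $\theta<\pi$, then $|\psi|$ is close to $\pi$ at nearby attitudes. By (3) and (4), $n\cdot(k_rp+k_y\psi e_3)$ has a positive lower bound there. The construction of Section III-B applies with $F=-K\omega-\omega_3e_3\times v$.

For $\theta=\pi$, consider motions

$$R(t)=\exp S(\vartheta(t)a)\exp S(\psi(t)e_3) \tag{20}$$

with a fixed unit vector $a\perp e_3$. Writing $\bar m=\exp S(-\psi e_3)a$, we have, while $|\vartheta|,|\psi|<\pi$,

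$$p=\vartheta\bar m,\qquad\omega=\dot\vartheta\bar m+\dot\psi e_3,\qquad\dot v+\omega_3e_3\times v=\ddot\vartheta\bar m.$$

Thus (20) is a solution when $\vartheta$ and $\psi$ follow their respective linear models.

At $\theta=\pi$, the rotation $R\exp S(-\pi\bar m)$ fixes $e_3$ for every unit $\bar m\perp e_3$. Choose $\bar m$ with $v=-|v|\bar m$. This determines $\psi$ modulo $2\pi$, and if $|\psi|=\pi$ we choose its sign so that $\psi\omega_3\le0$. Both linear responses then lie in $(-\pi,\pi)$ for small positive times, giving a local solution. ∎

The family (20) also shows that, from rest at any attitude with $\rho<\pi$ and without disturbance, tilt and yaw follow their linear responses exactly. In [1], this property is noted for rotations about a principal axis.

## IV. Performance

In this section $K=\operatorname{diag}(d_r,d_r,d_y)$, and $w=0$ unless it appears explicitly. The numbers are evaluations of proved bounds; we report no simulations or experiments.

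### A. Common parameters

The examples of [1] use $k_r=4$, $k_y=1$, $d_r=2\sqrt2$ and $d_y=\sqrt2$, in SI units. Theorem 2 gives $X(t)\le Ce^{-t/\sqrt2}X(0)$ globally, and this exponent is optimal.

For the decoupled law, take any attitude, any spin $\omega_3(0)$, and $|v(0)|\le10.8$ rad/s, the tumbling speed considered in [1]. Then (12) gives $\theta(t)\le11.3\,e^{-\sqrt2t}$. The tilt therefore stays below $5^\circ$ from $3.5$ s onward. With critical damping, $d_r=4$, (11) becomes

$$\theta(t)\le e^{-2t}\left|p(0)+t\big(v(0)+2p(0)\big)\right|+\tfrac14\sup|w_\perp|.$$

### B. Arbitrarily slow tilt recovery under spin

None of the four laws compared in [1] has a tilt recovery time that is uniform in the spin.

**Proposition 1.** *Let $\alpha=-K\omega-g$, where $g$ is any bounded feedback. If $\omega(0)=Ne_3$ with $N>0$, then*

$$|R(t)e_3-R(0)e_3|\le Ce^{d_yt}/N.$$

*Proof.* The velocity equations give $|v|\le C$ and $|\omega_3-Ne^{-d_yt}|\le C$. Hence $|R\omega-Ne^{-d_yt}Re_3|\le C$. On the other hand,

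$$\tfrac{\mathrm d}{\mathrm dt}(R\omega)=-d_yR\omega-R\big((d_r-d_y)v+g\big),$$

and the last term is bounded. Therefore $|R\omega-Ne^{-d_yt}R(0)e_3|\le C$. The triangle inequality proves the claim. ∎

An inverted vehicle thus remains nearly inverted for a time of at least $d_y^{-1}\log N-O(1)$. Under (19), the tilt bounds do not depend on $N$.

### C. The advantage of prioritizing tilt

Although it is sensitive to spin, Mueller's law recovers the tilt at the rate set by the tilt gains, from every state. Let

$$A_r=\begin{bmatrix}0&I\\-k_rI&-d_rI\end{bmatrix},\qquad G_r(t)=\|e^{A_rt}\|.$$

**Proposition 2.** *For positive gains and $w=0$, every solution under (14) satisfies*

$$X_r(t)\le C\,(1+X(0))^C\,G_r(t)\,X_r(0).$$

*Proof.* By (4), $|\dot v|\le CX_r$. Since $|\dot\theta|\le|v|$, we have $X_r(t)\le e^{Ct}X_r(0)$. Theorem 2 gives a fixed $\gamma>0$ and a time $t_1\le C(1+\log(1+X(0)))$ such that $X(t_1+t)\le e^{-\gamma t}$.

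After $t_1$, the norm of $x_r=(\sin\theta\,m,v)$ is comparable to $X_r$. By (4) and (8), $|\dot x_r-A_rx_r|\le CXX_r$. The Jordan blocks of $A_r$ have size at most two, so $G_r(t-s)G_r(s)\le C(1+s)G_r(t)$. Hence $Y(t)=X_r(t_1+t)/G_r(t)$ satisfies

$$Y(t)\le CY(0)+C\int_0^t(1+s)e^{-\gamma s}Y(s)\,\mathrm ds.$$

Gronwall's inequality gives $Y\le CY(0)$. The initial interval and the time shift cost a factor of at most $Ce^{Ct_1}$. ∎

### D. Limits of the pointwise comparison

The damping condition in (11) cannot be dropped. Nor can the pointwise bound extend to the total angle when yaw is tuned to be slower than tilt.

**Proposition 3.** *(a) If the relevant loop is underdamped, (11) fails for some undisturbed solution, both for rotation vector control and for (19).*

*(b) Consider any time-invariant state feedback that is $C^2$ near the target equilibrium and has linearization $A$. Suppose that, for some $\Lambda>0$, the tilt poles have real parts below $-\Lambda$ and the yaw poles have real parts above $-\Lambda$. Then there are initial states arbitrarily near the target for which no constant $c$ gives $\rho(t)\le c|r_{\rm lin}(t)|$ for all $t$. Here $r_{\rm lin}$ is the attitude part of $e^{At}(r(0),\omega(0))$.*

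*Proof.* (a) Rotate about $e_1$, starting at angle $\pi-\epsilon$ with a small fixed outward speed $b>0$. For small $\epsilon$, the motion crosses a half turn at time $O(\epsilon)$. The signed angle then follows the linear model from $(-\pi,b+o(1))$, and for small $b$ the damping prevents another crossing.

As $\epsilon\to0$, the actual error tends to $|-\pi\phi_1+b\phi_2|$, while the proposed bound tends to $|\pi\phi_1+b\phi_2|$. The latter has a positive zero. There the former equals $2b|\phi_2|$, which is positive because $\phi_1$ and $\phi_2$ have no common zero.

(b) On the subspace $E=\{r_3=\omega_3=0\}$, the linear response is $O(e^{-\Lambda t})$. If the claim failed, every solution starting in $E$ near the target would have $\rho=O(e^{-\Lambda t})$. Near the target, $|\ddot r|\le C(|r|+|\dot r|)$. Taylor's formula on a short fixed interval gives $|\dot r(t)|\le C\max_{[t,t+\tau]}|r|$, so also $X=O(e^{-\Lambda t})$.

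By the strong stable manifold theorem [19, §9.2], the nearby states with this decay form a locally invariant graph over $E$. This graph would have to coincide with $E$ near the target. But on $E$ the kinematics give $\dot r_3=\frac12e_3\cdot(r\times\omega)$, so $E$ is not locally invariant. ∎

## V. Discussion and conclusion

For the model of [1], neither the exclusion of half turns nor the ordering of the gains is needed. Mueller's law is globally exponentially stable, tolerates bounded disturbances, and has a worst-case transient comparable to $G(t)$. Hysteresis extends the upper bound to small measurement errors. The decoupled law gives explicit and sharp tilt bounds that are independent of the yaw motion, even if the yaw acceleration saturates.

The constant in (15) depends on the gains and has not been optimized. The factor-one bounds assume exact measurements and unsaturated roll and pitch accelerations, and the compensation in (19) grows with the spin. Existence for that law was proved only for $w=0$, although its estimates cover every disturbed solution. Roll and pitch torque limits and the position loop, treated for a different controller in [20], are not covered here.
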